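# Streaming Set Cover Beyond the Largest Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Barlow, Konrad and Nandasena [ALENEX 2021] bound the approximation factor of $p$-pass semi-streaming Set Cover by $O(p\Delta^{1/(p+1)})$, where $\Delta$ is the size of the largest set. Let $n$ be the size of the universe, let $M$ be the total size of the sets, and let $2\le p=O(\log n)$. We give a deterministic $p$-pass semi-streaming algorithm with approximation factor
$$O\Big(p\cdot\min\big\{\Delta^{1/(p+1)},\,(M/n)^{1/(p-1)}\big\}+\log\Delta\Big).$$
We prove that, for algorithms that output a cover, this is optimal up to polylogarithmic factors for all $n$, $\Delta$ and $M$. The bound equals the earlier one on dense instances and, for constant $p$, is polynomially smaller on sparse ones. In terms of the input length alone it is $O(pM^{1/(2p)})$, where the earlier bound gives $O(pM^{1/(p+1)})$.

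We also give a randomised algorithm that needs only the large sets to be sparse, however many small sets there are.

## 1 Introduction

The input to Set Cover is a collection $\mathcal S$ of $m$ subsets of an $n$-element universe $\mathcal U$, and the task is to cover $\mathcal U$ with as few of them as possible. The Greedy algorithm comes within a factor $1+\ln\Delta$ of the optimum, where $\Delta$ is the size of the largest set [6], but it needs repeated access to the whole input. When the total size $M$ of the sets exceeds the available memory, one turns to *semi-streaming* algorithms, which read the sets in a few sequential passes and use $\widetilde O(n)$ space. Here $\widetilde O$ hides factors polylogarithmic in $n$ and $m$.

Emek and Rosén [9] obtained an $O(\sqrt n)$-approximation in one pass. Chakrabarti and Wirth [5] obtained the factor $(p+1)n^{1/(p+1)}$ in $p$ passes with their Progressive Greedy algorithm, and showed that a factor below $0.99\,n^{1/(p+1)}/(p+1)^2$ is impossible. Barlow, Konrad and Nandasena [3, Theorem 6.1] proved that a multi-pass version of the Emek-Rosén algorithm has factor $8(p+1)\Delta^{1/(p+1)}$. They also observed that Progressive Greedy can be tuned to give $(p+1)\Delta^{1/(p+1)}$.

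A second line of work reaches logarithmic factors with $O(p)$ passes and $\widetilde O(mn^{1/p})$ space [4, 11], building on [7]. Assadi and Sundaresan [2] recently proved a corresponding lower bound: for $p\le\alpha\ll n^{1/(p+1)}$, estimating the optimum within a factor $\alpha$ in $p$ passes takes $\widetilde\Omega(\frac m\alpha(\frac n\alpha)^{1/p})$ space. The space bounds in this line grow with $m$, and for constant $p$ they exceed semi-streaming space when $m\ge n$.

The lower bounds show that the exponent $1/(p+1)$ cannot be improved on all instances. Their hard instances, however, are very dense, and large data sets often are not. The Twitter instance in [3] has $\Delta$ close to three million, while $M/n$ is about 36. We therefore ask how dense an instance has to be before the factor $\Delta^{1/(p+1)}$ becomes necessary, and what can be achieved below that density.

**Our Contributions** We answer both questions up to polylogarithmic factors. Let $s$ be a memory budget with $n\le s\le M$, so that $s=n$ is the semi-streaming case, and let $p=O(\log n)$.

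1. For $p\ge2$, a deterministic algorithm with $p$ passes and $\widetilde O(s)$ space has factor $p(4M/s)^{1/(p-1)}+1+\ln\Delta$. This holds even when the sets have polynomially bounded integer costs (Theorem 4.1). For unit costs, running it alongside Progressive Greedy gives the bounds in the abstract (Corollary 4.1).

2. Let $\kappa$ be the least positive integer such that the sets with more than $\kappa$ elements have total size at most $s\kappa^{1-1/p}$. For $p\ge1$ and unit costs, a randomised algorithm with the same resources has factor $O(p\kappa^{1/p}+\log\Delta)$ with high probability (Theorem 5.1). Up to constants this is at least as strong as the first bound, and it ignores the small sets entirely.

3. For $p\ge2$, every $p$-pass algorithm that outputs a cover using $s$ bits has factor $\widetilde\Omega(\min\{\Delta^{1/(p+1)},(M/s)^{1/(p-1)}\})$ (Theorem 6.1).

Thus the bound of [3] is tight, up to polylogarithmic factors, precisely from density $M/n\approx\Delta^{(p-1)/(p+1)}$ upwards. As an example below this density, take three passes, $\Delta=n/2$ and $M=n^{1.1}$. The guarantee drops from $O(n^{1/4})$ to $O(n^{1/20})$. The randomised algorithm keeps this guarantee after any number of sets of size at most $n^{0.15}$ are added. A sharper analysis of Progressive Greedy could not give these results, since it attains its worst case on an instance with $M=2n$ [5, Lemma 2.4 and Theorem 2.6].

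We use several known ideas. Shrinking an instance until it fits in memory is the filtering approach of Lattanzi et al. [13], and element sampling for Set Cover is from [7, 11]. Our noisy tests adapt an argument from differential privacy [10, 12], used for generalisation in the spirit of [8]. The lower bound combines a chain of overlapping random sets, as in [2], with hidden uncovered elements, as in the one-pass bound of Assadi, Khanna and Li [1]. The instances of [2] have total size about $mn/\alpha$ and give the exponent $1/p$ for $M/s$. A different construction is needed for the tight exponent $1/(p-1)$.

## 2 Preliminaries

### 2.1 Problem Definition

We assume that $\mathcal S$ covers $\mathcal U$, and write $\mathsf{Opt}$ for an optimal cover. Note that $|\mathsf{Opt}|\ge n/\Delta$. An *incidence* is a pair $(x,S)$ with $x\in S\in\mathcal S$, so there are $M$ incidences. We write $M_{>\lambda}$ for the total size of the sets with more than $\lambda$ elements.

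Costs appear only in Section 4. There each set has a positive integer cost $c(S)\le C$, where $C$ is polynomial in $n$ and $m$, and $\mathsf{Opt}$ minimises the total cost.

### 2.2 Streaming

The sets arrive one at a time with their identifiers, in an adversarial order that is the same in every pass. After the last pass, the algorithm computes the identifiers of a cover from its memory. Our algorithms also record a covering set for each element; the lower bound does not require this. We assume that $n$, $m$, $M$, $\Delta$ and $C$ are known and that $p=O(\log n)$.

## 3 Greedy and Threshold Passes

Throughout, $R$ denotes the set of elements that lie in none of the sets chosen so far. A *threshold pass* with threshold $t$ chooses each arriving set $S$ with $|S\cap R|\ge t$. During the first pass we also note, for each element, one set containing it. The *backup step* chooses this set for each element that is still in $R$ at the end, and needs no further pass.

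**Observation 3.1.** *A threshold pass with threshold $t$ that starts with $r$ uncovered elements chooses at most $r/t$ sets and leaves at most $t|\mathsf{Opt}|$ elements uncovered.*

The second claim holds because each set of $\mathsf{Opt}$ keeps fewer than $t$ uncovered elements.

Progressive Greedy, tuned as in [3], uses threshold $\Delta^{1-j/(p+1)}$ in pass $j$ and ends with the backup step. By Observation 3.1, each of these $p+1$ steps chooses at most $\Delta^{1/(p+1)}|\mathsf{Opt}|$ sets. We also use the fact that Greedy has factor at most $1+\ln\Delta$ for arbitrary costs [6].

## 4 Counting Greedy

Our first algorithm reduces the number of incidences on uncovered elements until the last pass can store them all. It is natural to weight each element by its frequency, but learning the frequencies would cost a pass. Algorithm 1 instead lets the weights grow as incidences are read, and compares them with a threshold that never changes. For $A\subseteq\mathcal U$ we write $w(A)=\sum_{x\in A}w(x)$.

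> **Algorithm 1: Counting Greedy**
>
> **input:** a set stream, a pass count $p\ge2$, a budget $s$, an integer $q\ge1$ and a real $\theta>0$
>
> 1. Set $w(x)\leftarrow0$ for all $x$. Let $\delta_1=1$, let $\delta_j=(q-1)q^{j-2}$ for $1<j<p$, and let $\delta_p=0$.
> 2. In pass $j=1,\dots,p$, process each set $S$ as follows.
>    - Add $\delta_j$ to $w(x)$ for every $x\in S\cap R$.
>    - If $w(S\cap R)\ge\theta\,c(S)$, choose $S$.
>    - Otherwise, if $j=p$ and $S\cap R\neq\emptyset$, store $S\cap R$ with the identifier and cost of $S$. Abort if more than $s$ incidences have been stored.
> 3. Cover $R$ by running Greedy on the stored sets, and return all chosen sets.

### 4.1 Approximation Factor

The *weight of an incidence* $(x,S)$ is the total amount added to $w(x)$ while processing $S$. The following is immediate from the algorithm.

**Observation 4.1.** *If $x\in S\cap R$ when $S$ arrives in pass $j<p$, the weight of $(x,S)$ becomes $q^{j-1}$. Directly after any set $S$ is processed, $w(S\cap R)<\theta\,c(S)$.*

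**Lemma 4.1.** *The sets chosen during the passes cost at most $M/\theta+(p-1)(q-1)\,c(\mathsf{Opt})$.*

*Proof.* A chosen set $S$ newly covers elements of weight at least $\theta c(S)$. The total cost is therefore at most the final value of $w(\mathcal U)/\theta$. The first pass adds at most $M$ to $w(\mathcal U)$, and the last pass adds nothing.

Fix $O\in\mathsf{Opt}$. For $1\le j<p$, let *period* $j$ run from just after $O$ is processed in pass $j$ to just after it is processed in pass $j+1$. These $p-1$ periods include all of passes $2,\dots,p-1$.

Each set is read once in a period. An element of $O$ can gain weight only if it was uncovered when the period began. Outside the first pass, the gain of an incidence is $q-1$ times its weight at the beginning of the period. By Observation 4.1, these gains total at most $(q-1)\theta c(O)$ over the elements of $O$. Summing over the periods and over $O\in\mathsf{Opt}$ proves the lemma. ◻

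**Lemma 4.2.** *The last pass stores at most $2\theta\,c(\mathsf{Opt})/q^{p-2}$ incidences.*

*Proof.* Fix $O\in\mathsf{Opt}$ and consider the stored incidences $(x,S)$ with $x\in O$. We split them into two groups.

If $S$ equals or precedes $O$ in the stream, look at the moment just after $O$ is processed in pass $p-1$. At that moment $x$ is uncovered and $(x,S)$ has weight $q^{p-2}$. If $S$ follows $O$, both statements hold just after $O$ is processed in pass $p$.

By Observation 4.1, each group has at most $\theta c(O)/q^{p-2}$ members. Now sum over $O\in\mathsf{Opt}$. ◻

**Theorem 4.1.** *Let $p\ge2$ and $n\le s\le M$. There is a deterministic polynomial-time $p$-pass algorithm for Set Cover with polynomially bounded positive integer costs that uses $\widetilde O(s)$ space and has approximation factor at most*
$$p\,(4M/s)^{1/(p-1)}+1+\ln\Delta .$$
*With unbounded computation after the last pass, the term $\ln\Delta$ can be dropped.*

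*Proof.* Let $y=(4M/s)^{1/(p-1)}$ and $q=\lceil y\rceil$. Run Algorithm 1 in parallel with $\theta=sq^{p-2}/2^{i+1}$ for $i=0,\dots,\lceil\log_2(nC)\rceil$. Return the cheapest output among the runs that do not abort. Each counter is at most $mq^{p-2}$ and so has $O(\log(nm))$ bits, which gives the space bound.

A run that does not abort has stored every incidence of every element left in $R$. Hence it returns a cover, and step 3 costs at most $(1+\ln\Delta)\,c(\mathsf{Opt})$. Solving the stored instance exactly would cost at most $c(\mathsf{Opt})$.

Consider the run with $c(\mathsf{Opt})\le2^i<2c(\mathsf{Opt})$. By Lemma 4.2 it does not abort. Moreover,
$$\frac M\theta\le\frac{4M}{s\,q^{p-2}}\,c(\mathsf{Opt})\le y\,c(\mathsf{Opt}).$$
Since $q-1<y$, Lemma 4.1 bounds the cost of its passes by $py\,c(\mathsf{Opt})$. ◻

**Corollary 4.1.** *For $p\ge2$ and unit costs, there is a deterministic polynomial-time $p$-pass semi-streaming algorithm with approximation factor at most*
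$$\min\big\{(p+1)\Delta^{1/(p+1)},\ p(4M/n)^{1/(p-1)}+1+\ln\Delta\big\}=O\big(pM^{1/(2p)}\big).$$

*Proof.* Take $s=n$, run Progressive Greedy in parallel, and return the smaller cover. A minimum is at most any weighted geometric mean, so
$$\min\{\Delta^{1/(p+1)},(M/n)^{1/(p-1)}\}\le(\Delta M/n)^{1/(2p)}\le M^{1/(2p)}.$$
Finally, $1+\ln\Delta\le1+\ln M\le2pM^{1/(2p)}$. ◻

## 5 Sampled Greedy

Counting Greedy pays for every incidence, including those of very small sets. We now show that only the sets above a cut-off $\lambda\ge1$ need to be paid for. Call a set *large* if it has more than $\lambda$ elements, and put
$$\alpha=\lambda^{1/p},\qquad\tau=\alpha^{p-1},\qquad\ell=\lceil\ln(2nm)\rceil,\qquad K=4\ell^2,\qquad\pi=\min\{1,K/\tau\}.$$
Let the sample $Q$ contain each element independently with probability $\pi$.

The first pass stores the large sets restricted to $Q$, and we choose some of them afterwards. At that point we know $R\cap Q$ but not $R$. We cannot spare a pass to learn $R$, so the second pass also makes its choices from the sample. The danger is that these choices cover $Q$ much better than they cover $\mathcal U$. We prevent this by adding noise.

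**Definition 5.1.** (Test) *To test $S$ at a threshold $t\ge\tau$, let $d=|S\cap R\cap Q|$. If $\pi=1$, choose $S$ exactly when $d\ge t$. If $\pi<1$, reject $S$ when $d<\pi t/2$, choose it when $d\ge2\pi t$, and otherwise choose it with probability*
$$f(d)=\frac1{1+e^{(\pi t-d)/\ell}}.$$

In either case, a chosen set has $d\ge\pi t/2$ and a rejected set has $d<2\pi t$.

> **Algorithm 2: Sampled Greedy**
>
> **input:** a set stream, a pass count $p\ge1$ and a cut-off $\lambda$
>
> 1. In pass 1, store $S\cap Q$ and the identifier of every large set $S$.
> 2. For $i=\lceil\log_2\Delta\rceil,\dots,0$, sweep through the stored sets and test each at threshold $2^i\lambda$.
> 3. If $p\ge2$, test every set at threshold $\tau$ in pass 2.
> 4. For $j=3,\dots,p$, make pass $j$ a threshold pass with threshold $\alpha^{p+1-j}$.
> 5. Perform the backup step and return all chosen sets.

Steps 2 and 3 need only $R\cap Q$. Every set they choose is seen in full during pass 2, so $R$ is known when that pass ends. If $p=1$, then $\pi=1$ and $R$ is known throughout.

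### 5.1 Approximation Factor

**Lemma 5.1.** *For $p\ge2$, after step 3 we have $\mathbb E|R|\le\frac8\pi\,\mathbb E|R\cap Q|+5$.*

*Proof.* The claim is trivial for $\pi=1$, so assume $\pi\tau=K$. We first study the *ideal* process, in which every test chooses its set with probability $f(d)$, whatever the value of $d$.

The sequence of sets and thresholds to be tested does not depend on $Q$, and it has length at most $2nm$. Since $\pi t\ge K$, the real and ideal probabilities of a test differ by at most $e^{-K/(2\ell)}=e^{-2\ell}$. For any fixed $Q$, the two processes can thus be coupled to agree except with probability $1/(2n)$.

Fix an element $x$ and the set $Q\setminus\{x\}$. Let $P_0$ and $P_1$ be the laws of the ideal test outcomes when $x\notin Q$ and when $x\in Q$, respectively. Let $o$ be a sequence of outcomes that leaves $x$ uncovered.

Along $o$, the tests of sets that avoid $x$ have the same probabilities under both laws. Every test of a set containing $x$ is a rejection, and its count is $d$ under $P_0$ and $d+1$ under $P_1$, for some $d$. We have
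$$\frac{1-f(d+1)}{1-f(d)}=\frac1{1+(e^{1/\ell}-1)f(d)}\ge e^{-2f(d)/\ell}.$$
So $P_1(o)\ge e^{-2Z(o)/\ell}P_0(o)$, where $Z(o)$ is the sum of $f(d)$ over the tests of sets containing $x$.

Under $P_0$, consider a product that starts at 1. At each test of a set containing $x$, multiply it by $0$ if the set is chosen and by $1/(1-f(d))$ if it is rejected. This is a martingale, and it ends at $e^{Z}$ or more when $x$ stays uncovered. Markov's inequality gives $P_0(x\in R,\ Z>\ell)\le e^{-\ell}\le1/(2n)$. Hence
$$P_0(x\in R)\le e^2P_1(x\in R)+1/(2n).$$

Average over $Q\setminus\{x\}$ and return to the real process through the coupling. Since $(e^2+2)/2<5$, we obtain
$$\Pr[x\in R]\le8\Pr[x\in R\mid x\in Q]+\frac5n=\frac8\pi\Pr[x\in R\cap Q]+\frac5n .$$
Summing over $x$ proves the lemma. ◻

**Lemma 5.2.** *Algorithm 2 returns a cover of expected size at most $\big((p+23)\alpha+8\log_2\Delta+10\big)|\mathsf{Opt}|$.*

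*Proof.* The first sweep has threshold at least $\Delta$. In expectation it chooses at most $2\,\mathbb E|Q|/(\pi\Delta)\le2|\mathsf{Opt}|$ sets.

After a sweep with threshold $t\ge\lambda$, every large set has fewer than $2\pi t$ elements in $R\cap Q$. Every other set has at most $\pi\lambda$ elements in $Q$ in expectation. Summing over $\mathsf{Opt}$ gives
$$\mathbb E|R\cap Q|\le2\pi t\,|\mathsf{Opt}|.\tag{1}$$
Each set chosen in the next sweep covers at least $\pi t/4$ of these elements, so that sweep chooses at most $8|\mathsf{Opt}|$ sets in expectation. Step 2 therefore contributes at most $(8\log_2\Delta+10)|\mathsf{Opt}|$.

If $p=1$, every set now has at most $\lambda=\alpha$ uncovered elements. The backup step adds at most $\alpha|\mathsf{Opt}|$ sets, and we are done.

Let $p\ge2$. By (1) with $t=\lambda$, step 3 chooses at most $4\alpha|\mathsf{Opt}|$ sets in expectation. It leaves $|R\cap Q|\le2\pi\tau|\mathsf{Opt}|$, so Lemma 5.1 gives $\mathbb E|R|\le21\tau|\mathsf{Opt}|$.

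Regard the backup step as having threshold 1. Then $p-1$ steps remain, with thresholds $\tau/\alpha,\tau/\alpha^2,\dots,1$. By Observation 3.1, the first chooses at most $21\alpha|\mathsf{Opt}|$ sets in expectation, and each of the other $p-2$ chooses at most $\alpha|\mathsf{Opt}|$. ◻

**Theorem 5.1.** *Let $p\ge1$ and $n\le s\le M$, and let $\kappa$ be the least positive integer with $M_{>\kappa}\le s\kappa^{1-1/p}$. There is a randomised polynomial-time $p$-pass algorithm for unit costs that uses $\widetilde O(s)$ space, is not given $\kappa$, and always returns a cover. With probability at least $1-1/n$, its approximation factor is at most*
$$\min\big\{(p+1)\Delta^{1/(p+1)},\ O(p\kappa^{1/p}+\log\Delta)\big\}.$$

*Proof.* For every power of two $\lambda\le2\Delta$, run $O(\log n)$ independent copies of Algorithm 2. Abort a copy if step 1 stores more than $s$ identifiers or more than $4Ks$ incidences. Run Progressive Greedy as well, and return the smallest cover found.

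Since $\kappa\le\Delta$, one of the cut-offs satisfies $\kappa\le\lambda<2\kappa$, and for it $M_{>\lambda}\le s\tau$. There are then at most $s$ large sets, and the expected number of stored incidences is $\pi M_{>\lambda}\le Ks$. Apply Markov's inequality to this number and to the cover size. With probability at least $1/4$, a copy does not abort and stays within twice the bound of Lemma 5.2. Rounding the test probabilities to $O(\log(nm))$ bits keeps this probability above $1/5$. Some copy therefore succeeds with probability at least $1-1/n$. ◻

For $p\ge2$ we have $\kappa\le\lceil(M/s)^{p/(p-1)}\rceil$, so $\kappa^{1/p}\le2(M/s)^{1/(p-1)}$.

## 6 Lower Bound

We now show that the dependence on $\Delta$ and $M$ is optimal. In this section $p\ge2$, and the algorithm has $s\ge n$ *bits* of memory. For an integer $q\ge2$, put
$$B=\lceil10\ln s\rceil+50,\qquad b=Bq(3q)^p,\qquad N=\lfloor n/b\rfloor,\qquad T=\Big\lceil\frac{10^4\,16^p\,s}{Nq^2}\Big\rceil .$$
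We will choose $q$ so that $b\le\Delta\le n$.

### 6.1 Hard Instances

An instance consists of $N$ independent gadgets on disjoint universes of size $b$. In each gadget, $p+1$ special sets cover all but a few elements. A small-space algorithm cannot locate these elements, so it has to cover a much larger region by other sets.

A gadget on a universe $V$ has levels $1,\dots,p+1$. Draw the following independently and uniformly, for all $g\in[T]$, $u,u'\in[q]$ and $x\in V$:

- for $i\le p+1$, an *index* $z_i=(g_i,u_i)\in[T]\times[q]$ and *colours* $\phi_i(g,x)\in[q]$;
- for $i\le p$, *marks* $\omega_i(g,x)\in\{0,1,*\}$ and *bits* $a_i(g,u,u')\in\{0,1\}$.

The *key* of level $i\le p$ is the bit $k_i=a_i(g_i,u_i,u_{i+1})$. With probability $9/10$ the gadget is *forced*, meaning that these $p$ bits are overwritten by 1. Otherwise it is *free*.

Let $C_i(g,u)=\{x:\phi_i(g,x)=u\}$. For $i\le p$, the indexed family $F_i$ consists of the sets
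$$S_i(g,u)=\Big\{x\in C_i(g,u):\ \omega_i(g,x)\in\big\{*,\ a_i\big(g,u,\phi_{i+1}(g_{i+1},x)\big)\big\}\Big\}.$$
Form $D_{p+1}$ by keeping each element of $C_{p+1}(z_{p+1})$ independently with probability $20/B$. For $i=p,\dots,1$, let
$$D_i=\{x\in C_i(z_i)\setminus D_{i+1}:\omega_i(g_i,x)=*\}\ \cup\ \{x\in C_i(z_i)\cap D_{i+1}:\omega_i(g_i,x)=0\}.$$
The sets $D_i$ do not depend on the bits. Put $X=D_1\cap\dots\cap D_p$ and $W=X\cap D_{p+1}$.

The stream has segments $p,p-1,\dots,0$, in this order. Segment $i\ge1$ holds the families $F_i$ of all gadgets. Segment 0 holds the set $V\setminus D_1$ and all singletons of each gadget, and one set consisting of the fewer than $b$ elements outside the gadgets. The identifiers and the order within each segment are fixed in advance.

Every set has at most $b$ elements. Since $Nq^2\le s$, the total size is at most
$$NpTb+2n=O\big(p\,48^p\,q^{p-1}s\log s\big).\tag{2}$$

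**Observation 6.1.** *The sets $V\setminus D_1,S_1(z_1),\dots,S_p(z_p)$ cover $V\setminus W$. If all keys are 1, none of them meets $W$.*

Indeed, $D_{i+1}\subseteq C_{i+1}(z_{i+1})$. Hence $D_i\setminus S_i(z_i)$ is empty when $k_i=0$, and equals $D_i\cap D_{i+1}$ when $k_i=1$.

Write $L_i=(\phi_i,F_i,z_i,D_i)$ for $i\le p$, and $L_{p+1}=(\phi_{p+1},z_{p+1},D_{p+1})$.

**Lemma 6.1.** *Condition on any values of the keys. Let $i\le p$, and let $H$ consist of all variables of levels above $i$.*

1. *The objects $(\phi_i,F_i)$, $z_i$ and $H$ are mutually independent.*
2. *The law of $L_i$ given $H$ depends only on $k_i$ and $D_{i+1}$. If $k_i=0$, it does not depend on $D_{i+1}$.*
3. *Given $H$, the set $D_i$ contains each element independently with probability $1/(3q)$.*

*Proof.* The conditioning only fixes one entry of each array of bits. So, given $H$, the variables $\phi_i$, $\omega_i$ and $z_i$ are still independent and uniform.

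Now fix $\phi_i$, $z_i$ and $a_i$ too, and reveal the marks. Each $x\in C_i(g,u)$ joins $S_i(g,u)$ independently with probability $2/3$. Consider $x\in C_i(z_i)$. If $k_i=1$ and $x\in D_{i+1}$, then $x\in D_i$ exactly when $x\notin S_i(z_i)$. Otherwise, $x\in D_i$ for exactly one mark, which is one of the two that put it in $S_i(z_i)$. This description involves $a_i$ and $H$ only through $k_i$ and $D_{i+1}$, and all three claims follow from it. ◻

In particular, $\mathbb E|X|=qB$ and $\mathbb E|W|=20$. Covering $W$ by singletons in each gadget gives
$$\mathbb E|\mathsf{Opt}|\le(p+21)N+1\le(p+22)N.\tag{3}$$

### 6.2 Approximation Factor

Fix a deterministic algorithm that never outputs more than $qN/240$ identifiers. Its *transcript* $\Pi$ lists the memory contents after every segment of every pass. Let $\Pi_j$ be the part that comes from the first $j$ passes.

For a gadget $h$, let $a^h$ be its bits. Let $Y^h$ consist of its colours, marks, indices, its set $D_{p+1}$, and whether it is free. Given $Y=(Y^h)_h$, the bits of all gadgets are independent, so
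$$\sum_hI(a^h;\Pi\mid Y)\le p(p+1)s\le2^{p+1}s.$$
By Markov's inequality, some gadget $h$ has both of the following properties:

- $I(a^h;\Pi\mid Y)\le6\cdot2^ps/N$;
- the expected number of its sets in the output is at most $q/80$.

Fix this gadget. From now on, variables without a superscript belong to it. Let $Y'=(Y^{h'})_{h'\ne h}$. For $k\in\{0,1\}^p$, let $P_k$ be the input law conditioned on gadget $h$ having keys $k$. Define the *view*
$$\mathcal V_j=(\Pi_j,\ Y',\ L_{<j},\ \phi_j,z_j,D_j,\ L_{>j}).$$
The next lemma says that $j$ passes reveal almost nothing about the $j$th key.

**Lemma 6.2.** *Let $\varepsilon=0.08\cdot2^{-p}$. If $k$ and $k'$ differ only in coordinate $j$, then the laws of $\mathcal V_j$ under $P_k$ and $P_{k'}$ have total variation distance at most $(2^j-1)\varepsilon$.*

*Proof.* See Appendix A. ◻

**Lemma 6.3.** *The algorithm outputs a cover with probability at most $0.3$.*

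*Proof.* Let $J\subseteq V$ be the union of the output singletons and of those classes $C_i(g,u)$, with $(g,u)\ne z_i$, for which $S_i(g,u)$ is output. Let $\mathcal E$ be the event that $W\subseteq J$ and at most $q/8$ sets of gadget $h$ are output. This event is determined by $\mathcal V_p$.

First consider $k=(1,\dots,1,0)$. The size of $X$ is binomial with mean $qB$. For $i\le p$ and $u\ne u_i$, the class $C_i(g_i,u)$ misses $X$. For $g\ne g_i$, the size of $X\cap C_i(g,u)$ is binomial with mean $B$. By Chernoff bounds, $|X|\ge qB/2$ and all these intersections have size at most $2B$, except with probability
$$e^{-qB/8}+pTq\,e^{-B/3}<0.01.$$
Here we used $s\ge b\ge6^p$, which gives $pTq\le2\cdot10^4s^3$.

When these size bounds hold and at most $q/8$ sets of the gadget are output, $|X\setminus J|\ge qB/4$. Since $k_p=0$, Lemma 6.1(2) shows that $D_{p+1}$ is independent of $L_{\le p}$, and hence of $(X,J)$ and the output. It contains each element independently with probability $20/(qB)$, so it misses $X\setminus J$ with probability at most $e^{-5}$. Thus $P_k(\mathcal E)\le0.02$. Lemma 6.2 now gives $P_{(1,\dots,1)}(\mathcal E)\le0.1$.

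By Observation 6.1, the output can be a cover only in one of three cases: gadget $h$ is free; more than $q/8$ of its sets are output; or it is forced and $\mathcal E$ occurs. Each case has probability at most $0.1$. ◻

**Theorem 6.1.** *Let $p\ge2$ and $2\le\Delta\le n\le s\le M$. Suppose that a randomised $p$-pass algorithm with $s$ bits of memory outputs an $\alpha$-approximate cover with probability at least $2/3$ on every unit-cost instance with $n$ elements, sets of size at most $\Delta$, and total size at most $M$. Then*
$$\alpha=\Omega\left(\frac1p\,\min\left\{\Big(\frac\Delta{\log s}\Big)^{1/(p+1)},\ \Big(\frac M{s\log s}\Big)^{1/(p-1)}\right\}\right),$$
*where the implied constant is absolute.*

*Proof.* Take the largest integer $q$ for which $b\le\Delta$ and the right-hand side of (2) is at most $M$. Since $(p\,48^p)^{1/(p-1)}=O(1)$, the minimum in the statement is $O(q+1)$. If $q<2$, the claim follows from $\alpha\ge1$.

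Otherwise, suppose that $\alpha\le q/(2400(p+22))$. By (3), $|\mathsf{Opt}|\le10(p+22)N$ with probability at least $0.9$. So the algorithm outputs a cover with at most $qN/240$ sets with probability at least $2/3-0.1$. Fix its random bits so that this still holds, and replace longer outputs by the empty list. The resulting algorithm contradicts Lemma 6.3. ◻

For $s=\widetilde O(n)$, this matches Corollary 4.1 up to polylogarithmic factors. Taking $\Delta=n$ and $M=n^{2p/(p+1)}$ shows that the exponent $1/(2p)$ is optimal as well.

## 7 Conclusions and Future Work

For $2\le p=O(\log n)$, the best approximation factor of a $p$-pass semi-streaming algorithm that outputs a cover is $\min\{\Delta^{1/(p+1)},(M/n)^{1/(p-1)}\}$, up to polylogarithmic factors. A deterministic algorithm attains it, and randomisation removes the dependence on the small sets.

Our upper and lower bounds still differ by logarithmic terms and a factor of order $p^2$. We do not know whether Theorem 5.1 can be made deterministic. We have also not evaluated the algorithms experimentally. A run of Counting Greedy keeps one counter per element and spends linear time on each set, so it is a natural candidate for the benchmarks of [3].

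## A Proof of Lemma 6.2

We use induction on $j$, in the manner of round elimination. Let $\Pi_j^-$ be the transcript up to the end of segment $j$ in pass $j$, and let
$$\mathcal V_j^-=(\Pi_j^-,\ Y',\ \phi_j,z_j,D_j,\ L_{>j}).$$

**Extending a view.** Let $\mathsf A$ consist of $L_{\ge j}$ and segments $p,\dots,j$. Let $\mathsf B$ consist of $L_{<j}$ and segments $j-1,\dots,0$.

Given $Y'$, the contributions of the other gadgets to different segments depend on disjoint, independent bits. Together with Lemma 6.1(2), this shows that under $P_k$ the variables $\mathsf A$ and $\mathsf B$ are independent given $(Y',D_j)$. Their conditional laws depend only on $k_{\ge j}$ and on $k_{<j}$, respectively.

Fixing a prefix of the transcript imposes one condition on $\mathsf A$ and a separate condition on $\mathsf B$. This is the usual rectangle property, and it has two consequences.

- (i) The view $\mathcal V_j$ can be generated from $\mathcal V_j^-$ by a random map that does not depend on $k_j$. Draw $\mathsf B$ from its law given $(Y',D_j,\Pi_j^-)$, and finish pass $j$.
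- (ii) For $j\ge2$, the tuple $\mathcal V_j^-$ can be generated from $\mathcal V_{j-1}$ by a random map that does not depend on $k_{j-1}$. Draw $\mathsf A$ from its law given $(Y',L_{\ge j},\Pi_{j-1})$, and run segments $p,\dots,j$ of pass $j$.

Random maps do not increase total variation distance. By (i), it suffices to prove the bound for $\mathcal V_j^-$.

**The case $j=1$ or $k_{j-1}=0$.** We show that the distance is at most $\varepsilon$. Condition on gadget $h$ being free, with all keys except the $j$th as in $k$. The input law is then $(P_k+P_{k'})/2$, and $a_j$ is uniform and independent of $(Y,a_{\ne j})$.

The conditioning event has probability $2^{1-p}/10$ and is determined by $(Y,a_{\ne j})$. By the chain rule and the choice of $h$, under this conditioning
$$I(a_j;\Pi\mid Y,a_{\ne j})\le10\cdot2^{p-1}\cdot6\cdot2^ps/N=30\cdot4^ps/N.$$
The tuple $Z=(Y',\phi_{\ge j},\omega_j,F_{>j},g_{j+1})$ is a function of $(Y,a_{\ne j})$. Since $a_j$ is independent of the latter,
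$$I(a_j;\Pi_j^-\mid Z)\le I(a_j;\Pi,Y,a_{\ne j})\le30\cdot4^ps/N.\tag{4}$$

Let $G=(z_j,L_{>j})$. We claim that, given $Z$, the variable $G$ is independent of $(a_j,\Pi_j^-)$. The following six objects are mutually independent:
$$a_j,\qquad\text{the other gadgets},\qquad L_{<j},\qquad(\phi_j,\omega_j),\qquad z_j,\qquad L_{>j}.$$
For $L_{<j}$ this follows from Lemma 6.1(2), as $k_{j-1}=0$; when $j=1$ it is empty. Conditioning on $Z$ restricts these objects separately, so they remain independent.

The family $F_j$ is a function of $(Z,a_j)$. Hence $\Pi_j^-$ is a function of $Z$ and the first three objects. Here we use that $D_1$ is part of $L_{<j}$ when $j\ge2$, and that segment 0 has not yet been read when $j=1$. This proves the claim.

The position $(g_j,u_j,u_{j+1})$ of the key is part of $G$. It is uniform given $Z$, by Lemma 6.1(1) when $j<p$ and by construction when $j=p$. The bits of $a_j$ are independent and uniform given $(Z,G)$. Summing over the $Tq^2$ positions $v$ and using (4), we get
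$$I(k_j;\Pi_j^-,Z,G)=\frac1{Tq^2}\sum_vI\big(a_j(v);\Pi_j^-\mid Z\big)\le\frac{I(a_j;\Pi_j^-\mid Z)}{Tq^2}\le0.003\cdot4^{-p}.$$

By Pinsker's inequality, if a variable has mutual information at most $\eta$ with a fair bit, then its two conditional laws are within distance $\sqrt{2\eta}$. The tuple $\mathcal V_j^-$ is a function of $(\Pi_j^-,Z,G)$. Its laws under $P_k$ and $P_{k'}$ are therefore within distance $\sqrt{0.006}\cdot2^{-p}\le\varepsilon$.

**The case $j\ge2$ and $k_{j-1}=1$.** Change coordinate $j-1$ to 0 in both $k$ and $k'$. By (ii) and the induction hypothesis, each change moves the law of $\mathcal V_j^-$ by at most $(2^{j-1}-1)\varepsilon$. The two resulting laws are within $\varepsilon$ by the previous case. The triangle inequality gives the bound
$$2(2^{j-1}-1)\varepsilon+\varepsilon=(2^j-1)\varepsilon.\qquad◻$$
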